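# On Planar Markov Models and Closed Walks: Approximate Forward–Backward Sums in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal paths in a planar graph need not cross, so many Viterbi problems can be solved at nearly the cost of one. We obtain a similar saving for sums over walks. Let $W$ be the nonnegative weight matrix of a planar directed graph with $N$ vertices, possibly with cycles, and suppose that the diagonal of $Z=\sum_t W^t$ is bounded by a given $\kappa$. We compute the weight of the closed walks through every vertex and edge, the determinant of $I-W$, and $Zy$ for a given $y\ge0$. Every output has relative error $\varepsilon$. The algorithm is deterministic and uses $N\,2^{O(\sqrt{\log N})}\log^{O(1)}(\kappa/\varepsilon)$ arithmetic operations. With $N+k^2$ in place of the factor $N$, it gives all walk sums among $k$ vertices of a face. Applications include Baum–Welch reestimation of linear models on cyclic strings and high-precision counting of spanning trees in planar graphs.

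*Keywords:* Markov models, cyclic strings, planar graphs, total positivity, nested dissection.

## 1. Introduction

The string describing a closed contour has no distinguished first symbol. Palazón-González, Marzal and Vilar [1] model such strings with linear hidden Markov models (HMMs) by taking every rotation into account. For $n$ states and $m$ symbols, they adapt the non-crossing argument of Maes [2] to find the best alignment in $O(mn\log n)$ time. They point out that the argument does not apply to the forward and backward procedures. Their cyclic Baum–Welch iteration costs $O(m^2n)$ per string.

This gap is not particular to strings. An alignment with no starting point is a closed walk in a planar graph. In any planar graph, the distances among $\sqrt N$ vertices of a face can be found in nearly linear time [3, 4]. The corresponding sums, and the sums of closed walks through all edges, are entries of an inverse matrix. The general method for computing them is nested dissection [5], with cost $O(N^{3/2})$, or $N^{\omega/2+o(1)}$ if $\omega$ is the exponent of matrix multiplication.

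Must summing over walks cost polynomially more than optimizing over them? We show that it need not, provided that a relative error $\varepsilon$ is accepted and $\log(\kappa/\varepsilon)=N^{o(1)}$. Here $\kappa$ bounds the weight of the walks from a vertex to itself. The result holds for every planar graph and needs neither symmetry nor a bound on the ratio between weights.

The proof starts from Fomin's theorem that certain matrices of planar walks are totally nonnegative [6]. Such matrices can be applied quickly to a vector, but two obstacles remain. A walk may cross a separator many times, and the matrix that counts those walks is not totally nonnegative. Moreover, the pieces of a general planar graph have holes, and avoiding holes creates long chains of computations that amplify errors. We overcome the first obstacle by eliminating a separator arc by arc. We overcome the second by using the intermediate results of a chain mostly as preconditioners.

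Section 2 introduces walk sums. Section 3 reviews other methods and states the theorem. Section 4 treats totally nonnegative matrices. Sections 5 and 6 deal with the two obstacles. Section 7 completes the proof and gives applications, and Section 8 discusses limitations.

## 2. Planar Markov Models

**Definition 1.** *A* planar model *is a nonnegative $N\times N$ matrix $W$ whose nonzero entries form a planar directed graph. The weight of a walk is the product of the weights of its edges. For a nonnegative square matrix $P$ we write $P^*=\sum_{t\ge0}P^t$. The* walk matrix *of the model is $Z=W^*$, which we assume finite.*

The closed walks that begin with an edge $(u,v)$ have total weight $W(u,v)Z(v,u)$. For an absorbing Markov chain, $Z(v,v)$ is the expected number of visits to $v$ starting from $v$. For an acyclic trellis it is $1$.

We count arithmetic operations and comparisons on real numbers. Inequalities between matrices or vectors are entrywise.

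**Definition 2.** *An approximation $\tilde z$ of $z\ge0$ has* error $\eta$ *if $e^{-\eta}z\le\tilde z\le e^{\eta}z$. A* table *of a matrix lists approximations of all its entries. An* operator *for $P\ge0$ with error $\eta$ is a procedure that returns $Py$ with error $\eta$ for every $y\ge0$.*

Errors add when operators are composed. The error of a sum of operators is at most the largest of their errors.

### 2.1. Elimination

Split the indices of $P$ into $X$ and $Y$, and let $G=P[X,X]^*$. *Eliminating* $X$ gives
$$P/X=P[Y,Y]+P[Y,X]\,G\,P[X,Y].\tag{1}$$
The vector $z=P^*y$ satisfies
$$z_Y=(P/X)^*\big(y_Y+P[Y,X]\,G\,y_X\big),\qquad z_X=G\big(y_X+P[X,Y]\,z_Y\big).\tag{2}$$
These formulas use $G$ twice, use $(P/X)^*$ once, and contain no subtraction. Also,
$$\det(I-P)=\det(I-P[X,X])\,\det(I-P/X).\tag{3}$$

### 2.2. Refinement

**Lemma 1.** *If $\operatorname{tr}P^*\le K$, then $(P^*)^2\le KP^*$.*

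**Proof:** Split the walks from $a$ to $b$ that visit $v$ at their first visit. Their weight is $P^*(a,v)P^*(v,b)/P^*(v,v)$, and it is at most $P^*(a,b)$. Multiply by $P^*(v,v)$ and sum over $v$. □

Classical iterative refinement therefore works entry by entry.

**Lemma 2.** *Let $\operatorname{tr}P^*\le K$. Suppose we have operators for $P$ and $P^*$ with errors $\eta$ and $\eta_0$, both at most $1/(40K)$. Then $O(\log(1/\eta))$ calls to them give an operator for $P^*$ with error $20K\eta$.*

**Proof:** Let $z=P^*y$, so that $Pz\le z$ and $P^*z\le Kz$. Suppose $|\tilde z-z|\le\alpha z$ with $\alpha\le1/2$. One call provides such a vector.

The residual $\rho=y+P\tilde z-\tilde z$ satisfies $|\rho|\le2\alpha z$. Its computed value $\tilde\rho$ satisfies $|\tilde\rho-\rho|\le3\eta z$. Apply the operator for $P^*$ to the positive and negative parts of $\tilde\rho$, and add the difference to $\tilde z$. Since $\tilde z+P^*\rho=z$, the new deviation is at most
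$$P^*|\tilde\rho-\rho|+2\eta_0P^*|\tilde\rho|\le(\alpha/2+4K\eta)z.$$
After $O(\log(1/\eta))$ repetitions, $\alpha\le9K\eta$. □

## 3. Defining the Problem of Walk Sums with No Starting Point

### 3.1. Nested Dissection

Elimination along separators [5] gives determinants and solutions of linear systems exactly. It also gives the entries of the inverse on the edges [7]. A recent preprint announces $\omega\le9/4$ over the complex numbers [8], which would make the cost $N^{9/8+o(1)}$. This bound is almost linear only if $\omega=2$.

### 3.2. Iterative Solvers and Sampling

Laplacian solvers run in nearly linear time, also for directed graphs [9, 10]. They treat one right-hand side and bound the error in norm, so small probabilities can be lost. Entrywise accuracy in almost linear time is known for one right-hand side and symmetric diagonally dominant M-matrices [11]. Randomized estimators of all effective resistances [12] and of Laplacian determinants [13] have costs polynomial in $1/\varepsilon$.

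### 3.3. Structured Separators

Fakcharoenphol and Rao [3] speed up shortest paths by splitting the distance matrix of a boundary into Monge blocks. We follow that plan for sums. Numerical analysts compress the dense matrices of nested dissection by low-rank approximation [14]. Rank bounds such as those of [15] rest on the ellipticity of an underlying differential equation, which is not available here.

### 3.4. Statement of the Result

**Theorem 1.** *Let a planar model with $N$ vertices be given with an embedding and a number $\kappa\ge2$ such that $Z(v,v)\le\kappa$ for all $v$. Let $0<\varepsilon<1/2$. For some*
$$\Gamma=2^{O(\sqrt{\log N})}\log^{O(1)}(\kappa/\varepsilon),$$
*a deterministic algorithm computes the following with error $\varepsilon$:*

*(a) all $Z(u,v)$ with $u$ and $v$ equal or adjacent, in $N\Gamma$ operations;*

*(b) $\det(I-W)$, in $N\Gamma$ operations;*

*(c) $Zy$ for a given $y\ge0$, in $N\Gamma$ operations;*

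*(d) all $Z(u,v)$ among $k$ marked vertices of one face, in $(N+k^2)\Gamma$ operations.*

## 4. Totally Nonnegative Matrices

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Rows and columns of minors are always taken in increasing order. We use two classical facts [16]. Matrices with all minors positive are dense among TN matrices. The determinant of a square TN matrix is at most the product of any two complementary principal minors (Fischer's inequality).

The next lemma replaces the non-crossing property. It says that two blocks in crossing position cannot both have large numerical rank.

**Lemma 3.** *There are constants $c>0$ and $r_0$ with the following property. Let $B$ be TN with all minors at most $1$. Let $I_1<I_2$ be sets of rows and $J_1<J_2$ sets of columns, each of size $r\ge r_0$. Then*
$$\pi:=\det B[I_1,J_2]\,\det B[I_2,J_1]\le2^{-cr^2}.$$

**Proof:** By density and scaling, assume that all minors are positive. Write $[I,J]=\det B[I,J]$. For $i<i'$ outside $I$ and $j<j'$ outside $J$, Jacobi's identity reads
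$$[Ii,Jj]\,[Ii',Jj']=[Ii,Jj']\,[Ii',Jj]+[I,J]\,[Iii',Jjj'].\tag{4}$$

We first show that every minor of $B[I_1,J_1]$ is at least $\pi$. Take $I\subseteq I_1$ and $J\subseteq J_1$ of equal size. Let $J'$ occupy in $J_2$ the positions that $I$ occupies in $I_1$. Let $I'$ occupy in $I_2$ the positions that $J$ occupies in $J_1$. Fischer's inequality gives $\pi\le[I,J'][I',J]$.

Pass from $I$ to $I'$, and from $J$ to $J'$, by exchanging one index at a time. By (4), the array of intermediate minors has nonnegative contiguous $2\times2$ determinants. Multiplying these inequalities gives
$$[I,J'][I',J]\le[I,J][I',J']\le[I,J].$$
The first inequality is also a case of the results of [17].

Now let $f_s(i,j)\in[\log_2\pi,0]$ be the binary logarithm of the contiguous minor of $B[I_1,J_1]$ with size $s$ and top left corner $(i,j)$. Identity (4) and the inequality of arithmetic and geometric means give
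$$2f_s(i,j)+2f_s(i+1,j+1)-f_s(i,j+1)-f_s(i+1,j)-f_{s+1}(i,j)-f_{s-1}(i+1,j+1)\ge2.$$
Fix a smooth, nonnegative, nonzero function $\varphi$ supported in $(0.1,0.3)^3$. Multiply by $\varphi(i/r,j/r,s/r)$ and sum. The right side is $\Omega(r^3)$. The difference operator on the left annihilates affine functions of $(i,j,s)$. By Taylor's theorem, each of the $O(r^3)$ values of $f$ thus receives a coefficient $O(r^{-2})$. Hence $r\log_2(1/\pi)=\Omega(r^3)$. □

**Lemma 4.** *Let $M$ be TN, with $p$ rows and columns in total. Suppose we have a table of $M$ with error $\delta\le1/2$. Put $L=\log_2(1/\delta)$, and assume that $p^2L^4\delta$ is below a suitable absolute constant. After $O(p^2)$ operations we have an operator for $M$ with cost $pL^{O(1)}$ and error $O(p^2L^4\delta)$.*

**Proof:** *Scaling.* Delete the zero columns of $M$. The $2\times2$ minors show that the support of each row is then an interval, whose ends we store. Zero rows of any submatrix can now be recognized by binary search, and we always discard them. Given $y$, multiply the columns by its entries and drop those multiplied by zero.

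In any submatrix of the table we can find, for every row, an entry that is at least half its maximum. Find the maximum of the middle row, in column $j$. Recurse on the upper rows with the columns up to $j$, and on the lower rows with the columns from $j$ on. By the $2\times2$ minors, each level loses a factor of at most $e^{4\delta}$. The cost is $O(L)$ per row and column.

Divide each row by $4p$ times its selected entry. Call the true scaled matrix $B$ and the available one $\tilde B$. Their row sums lie in $[1/(8p),1]$. Thus their minors have absolute value at most $1$, and $|\tilde B-B|\le\delta$. It suffices to find the row sums of $B$ with additive error $O(pL^4\delta)$.

Put $r=\lceil CL\rceil$ for a large constant $C$, and $\tau=1000r^3\delta$.

*Compressing a block.* We give a procedure, based on maximal-volume cross approximation [18], with two outcomes. Either it approximates every entry of a block within $O(r\tau)$, or it *fails* and the block of $B$ has an $r\times r$ minor of at least $\tau^r/2$.

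Select an entry $(i,j_i)$ in each row of the block as above. Replace by zero the rows with $\tilde B(i,j_i)<4\tau$. Divide the others into $O(L)$ groups according to $\mu\le\tilde B(i,j_i)<2\mu$, where $\mu=4\tau,8\tau,\dots$ All entries in a group are below $4\mu$. Each group is treated separately.

Keep pivot sets $I_0,J_0$ of equal size, initially empty, and define
$$S=\tilde B[I_0,J_0],\qquad \tilde c(i)=\tilde B[i,J_0]S^{-1},\qquad \tilde d(j)=S^{-1}\tilde B[I_0,j],$$
$$\tilde R(i,j)=\tilde B(i,j)-\tilde c(i)\tilde B[I_0,j].$$
Repeatedly perform the first applicable step:

1. If a coordinate of some $\tilde c(i)$ or $\tilde d(j)$ exceeds $2$ in absolute value, exchange the corresponding pivot for $i$ or $j$.
2. If an entry of $S^{-1}$ exceeds $2/\tau$ in absolute value, delete the corresponding pivot row and column.
3. If $|I_0|=r$, fail.
4. For each $a\in I_0$, take as *test rows* the first and last $t$ with $|\tilde c_a(t)|\ge1/(8r)$. Evaluate $\tilde R$ on all test rows and at all $(i,j_i)$. If a value exceeds $2\tau$ in absolute value, add its row and column to the pivots. Otherwise stop, with the approximation $\tilde c(i)\tilde B[I_0,j]$.

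Every change at least doubles $|\det S|/\tau^{|I_0|}$. This quantity starts at $1$ and never exceeds $\tau^{-r}$, so there are $O(L^2)$ changes. The cost is $L^{O(1)}$ per row and column, including the row sums of the approximation.

When step 3 or 4 is reached, $\|S^{-1}(\tilde B-B)[I_0,J_0]\|_\infty\le1/(500r)$. Hence $\det B[I_0,J_0]\ge|\det S|/2$, which proves the assertion about failure. The entries of $B[I_0,J_0]^{-1}$ are at most $4/\tau$ in absolute value.

Let $c,d,R$ be the corresponding quantities for $B$. The coordinates of $c-\tilde c$ and $d-\tilde d$ are at most $r(2r+1)\delta\cdot4/\tau\le1/(16r)$ in absolute value. If $E$ is the restriction of $\tilde B-B$ to the pivots followed by row $i$ and column $j$, then
$$\tilde R(i,j)-R(i,j)=\big(-\tilde c(i),\,1\big)\,E\begin{pmatrix}-d(j)\\1\end{pmatrix}.$$
So $|\tilde R-R|\le\tau$.

Suppose that the procedure stops, and fix a row $i$. The test at $(i,j_i)$ gives $4\mu\sum_a|\tilde c_a(i)|\ge\mu/2$. Thus $|\tilde c_a(i)|\ge1/(8r)$ for some $a$, and $i$ lies between $a$ and one of its test rows $t$. We claim that
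$$|c_a(t)|\,|R(i,j)|\le|c_a(i)|\,|R(t,j)|\qquad\text{for all }j.\tag{5}$$
This is trivial if $i=t$, $i\in I_0$ or $j\in J_0$. Otherwise let $I=I_0\setminus\{a\}$, $\Delta_u=[Iu,J_0]$ and $D_{uv}=[Iuv,J_0j]$. The three-term Plücker relation is
$$\Delta_iD_{at}=\Delta_aD_{it}+\Delta_tD_{ai}.$$
All terms are nonnegative, $|c_a(u)|=\Delta_u/\Delta_a$, and $|R(u,j)|=D_{au}/\Delta_a$. This proves (5). Since $|c_a(t)|\ge1/(16r)$, $|c_a(i)|\le3$ and $|R(t,j)|\le3\tau$, we get $|R(i,j)|\le144r\tau$, as required.

*Divide and conquer.* Split the current rows into halves $I_1<I_2$, and let $J$ be the current columns. For $0\le g\le|J|$, consider the upper block $B[I_1,J_{>g}]$ and the lower block $B[I_2,J_{\le g}]$. They cannot both fail, because Lemma 3 would give $\tau^{2r}/4\le2^{-cr^2}$, which is false for large $C$.

If the upper block succeeds at $g=0$, recurse only on $(I_2,J)$. Otherwise, since it is empty at $g=|J|$, bisection finds $g$ such that it fails at $g-1$ and succeeds at $g$. The lower block then succeeds at $g-1$. Compress these two blocks and recurse on $(I_1,J_{\le g})$ and $(I_2,J_{\ge g})$. Single rows are summed directly.

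Each level has $O(p)$ rows and columns in total. Each entry is accounted for once, with additive error $O(r\tau)=O(L^4\delta)$. □

## 5. Walks That Cross a Curve

In this section and the next, $H$ is a 2-connected plane multigraph with no loops, all degrees three, and a vertex set $V$ of size $O(N)$. Its edges are directed and have weights $w(e)\ge0$. Connectivity ignores directions.

We use edges as states. Put $A(e,f)=w(f)$ if $e$ ends where $f$ begins, and $A(e,f)=0$ otherwise. Let $K\ge\operatorname{tr}A^*$. Then $\operatorname{tr}P^*\le K$ for every $P$ obtained from $A$ by deleting or eliminating indices.

Fix a precision $\delta_0$, and put $L=\log_2(1/\delta_0)$ and $\Lambda=NKL$. In Section 7 we choose $\delta_0$ so that all error bounds lie in $[\delta_0,\sqrt{\delta_0}]$ and are small enough for Lemmas 2 and 4. The notation $\tilde O$ hides factors $2^{O(\sqrt{\log N})}L^{O(1)}$.

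**Definition 3.** *A* seam *is the sequence of edges crossed by a simple open curve that avoids the vertices and crosses no edge twice. For a seam $X$ and a disjoint edge set $F$, let*
$$M_{X,F}=A[X\cup F,X\cup F]/F.$$
*It sums the walks from $X$ to $X$ whose intermediate edges lie in $F$.*

We use Fomin's theorem [6] in the following form. Let a directed graph with nonnegative weights and finite walk sums be drawn in a disc, with sources and sinks on disjoint boundary arcs. Order the sources clockwise and the sinks counterclockwise. Then the matrix of walk sums from sources to sinks is TN. The graph may have cycles.

**Lemma 5.** *From a table of $M_{X,F}$ with error $\delta$, we can build in $\tilde O(|X|^2)$ operations an operator for it with cost $|X|L^{O(1)}$ and error $\Lambda^{O(1)}\delta$.*

**Proof:** Split $X$ into consecutive halves $X'$ and $X''$. Slit the sphere along the curve to obtain a disc. Each edge of $X$ is cut into a part that leaves the boundary and a part that arrives at it. Keep the leaving parts of $X'$, the arriving parts of $X''$, and the edges of $F$.

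The two banks of $X'$ form one boundary arc, and those of $X''$ form the other. So $M_{X,F}[X',X'']$ is TN in an order read from the embedding. The same holds for $M_{X,F}[X'',X']$. Apply Lemma 4 to both, and recurse on $M_{X',F}$ and $M_{X'',F}$. □

This argument does not apply to $M_{X,F}^*$, whose walks can pass through the curve. However, after eliminating an initial arc of a seam, the remaining edges still form a seam.

**Lemma 6.** *From a table of $P=M_{X,F}$ with error $\delta$, we can obtain in $\tilde O(|X|^2)$ operations both $\det(I-P)$ and an operator for $P^*$ with cost $\tilde O(|X|)$. Both have error $\Lambda^{O(\sqrt{\log N})}\delta$.*

**Proof:** If $|X|=1$, then $1-P\ge1/K$, and direct evaluation has error $O(K\delta)$.

Otherwise let $b=2^{\lceil\sqrt{\log_2N}\rceil}$. Split $X$ into at most $b$ consecutive arcs $X_1,X_2,\dots$ of size at most $\lceil|X|/b\rceil$. Define
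$$P_i=P/X_{<i}=M_{X_{\ge i},\,F\cup X_{<i}},\qquad G_i=P_i[X_i,X_i]^*=\big(M_{X_i,\,F\cup X_{<i}}\big)^*.$$
We compute tables of $P_1,P_2,\dots$ in order. From the table of $P_i$, Lemma 5 gives an operator for $P_i$, and a recursive call gives one for $G_i$.

Suppose this has been done up to $i$. Repeated use of (2) gives an operator for $P[X_{\le i},X_{\le i}]^*$. For each $j\le i$, it makes at most two calls to $G_j$ and two to $P_j$. Refine it by Lemma 2, computing the residuals with the operator for the *original* matrix $P$. Then tabulate $P_{i+1}=P/X_{\le i}$ column by column using (1), again with the original $P$. The new table has error $\Lambda^{O(1)}\delta$, with an exponent independent of $i$.

The operator returned for $P^*$ is the one given by (2), without refinement.

The recursion has depth $h=O(\sqrt{\log N})$, and the tables at depth $j$ have error $\Lambda^{O(j+1)}\delta$. An unrefined operator combines $N^{O(1)}$ calls to operators from Lemma 5 and scalar multiplications, with no subtraction between them. Its error is therefore $\Lambda^{O(h)}\delta$. By (3), the determinant is the product of the scalars $1-P$ at the leaves, and it obeys the same bound.

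The cost of one application satisfies
$$a(X)\le2\sum_i a(X_i)+b|X|L^{O(1)},$$
so $a(X)\le2^hb|X|L^{O(1)}=\tilde O(|X|)$. Apart from the recursive calls, the construction makes $O(b|X|L)$ applications of this cost. The squared lengths of the arcs at each depth sum to at most $|X|^2$. □

## 6. Merging Discs

**Definition 4.** *A* disc *is a set $U\subset V$ such that $U$ and $V\setminus U$ are nonempty and connected. Its boundary $\partial U$ is the set of edges with exactly one end in $U$. Its* transfer matrix *$T(U)$ is $M_{\partial U,E(U)}$ with the rows of the outgoing edges set to zero, where $E(U)$ is the set of internal edges. A* merge *joins two disjoint discs $U_1,U_2$ whose union is a disc or $V$. Its* size *is $|\partial U_1|+|\partial U_2|$.*

The boundary of a disc is a simple cycle of the dual graph, and hence a seam. So Lemma 5 turns a table of $T(U)$ into an operator.

The set $X$ of edges between the two discs of a merge is also a seam. Indeed, $U_2$ is connected, and $V\setminus(U_1\cup U_2)$ is connected or empty. By planarity, the edges towards these two sets cannot alternate around $U_1$.

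Extend all matrices by zeros. Then
$$\big(T(U_1)+T(U_2)\big)[X,X]=M_{X,E(U_1)\cup E(U_2)},\qquad \big(T(U_1)+T(U_2)\big)/X=T(U_1\cup U_2).\tag{6}$$

### 6.1. Choosing the Merges

We need a bond carving in the sense of [19], with a bound on the sum of the squared sizes.

**Lemma 7.** *Let $O$ be a disc with $|\partial O|=k$. The set $V\setminus O$ can be assembled from single vertices by merges whose squared sizes sum to $O((N+k^2)\log^4N)$. The merges can be found within the same bound.*

**Proof:** We use Miller's theorem [20]. Suppose a 2-connected plane graph has $p$ vertices, faces of bounded size, and face weights none of which exceeds two thirds of the total. Then one can find in linear time a simple cycle of length $O(\sqrt p)$ with at most two thirds of the weight on each side.

It follows that a connected set of $p>8$ vertices of $H$ splits into two connected sets of size at most $3p/4$, joined by $O(\sqrt p)$ edges. If a bridge leaves at least $p/4$ vertices on each side, cut it. Otherwise some 2-edge-connected component has only parts smaller than $p/4$ hanging from it. Since degrees are at most three, this component is not a single vertex, has no cut vertex, and has at most one hanging part per vertex. Give each vertex weight one plus the size of its hanging part. Apply Miller's theorem to the dual, with its edges subdivided. The cycle is a minimal cut, so both sides are connected.

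Split $V\setminus O$ recursively in this way. Sets of size at most eight are split by removing a leaf of a spanning tree. The depth is $h=O(\log N)$.

For a set $R$ in this recursion, call the components of $V\setminus R$ its *holes*. They are discs. There are $O(h)$ of them, since a split adds at most one. The hole containing $O$ is *outer*, and $R^+$ denotes its complement.

We show by induction how to assemble $R^+$ from the vertices and inner holes of $R$. A single vertex has no inner holes. Otherwise let $R$ split into $R_1$ and $R_2$, with $R_1$ adjacent to the outer hole.

First assemble $R_2^+$. Its inner holes are the inner holes of $R$ not adjacent to $R_1$. Then add, one at a time, the inner holes adjacent to both parts, and call the result $S$. Every intermediate set is a disc, because its complement consists of $R_1$ and holes adjacent to $R_1$.

If $R_2$ is not adjacent to the outer hole, then $S$ is an inner hole of $R_1$, and assembling $R_1^+=R^+$ finishes the work. Otherwise assemble $R_1^+$ and merge it with $S$.

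Apart from the recursive calls, there are $O(h)$ merges for $R$, and their boundaries lie in $\partial R_1\cup\partial R_2$. They are found by scanning the boundary lists of the holes.

Each $\partial R$ is covered by $O(h)$ sets $C$, namely $\partial O$ and the cuts made at the ancestors of $R$. Each edge belongs to $O(h)$ boundaries $\partial R$. By the Cauchy–Schwarz inequality,
$$\sum_R|\partial R|^2\le O(h)\sum_C\sum_R|\partial R\cap C|^2\le O(h^2)\sum_C|C|^2=O\big(h^3(N+k^2)\big).\qquad\square$$

### 6.2. Long Chains of Merges

The tree of merges can be very deep, for instance when the graph is a long thin cylinder. Computing each table directly from the previous one would multiply the error bound by $\Lambda^{O(1)}$ at every step. The next lemma avoids this.

**Lemma 8.** *For $1\le j\le q$, let the disc $U_j$ be obtained from $U_{j-1}$ and $D_j$ by a merge of size $k_j$. From tables of $T(U_0)$ and all $T(D_j)$ with error $\delta$, we can compute tables of all $T(U_j)$ with error $\Lambda^{O(\log^2N)}\delta$ in $\tilde O(\sum_jk_j^2)$ operations.*

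**Proof:** Process the merges in order, and let $X_j$ be the seam of merge $j$. Once $T(U_{j-1})$ is tabulated, apply Lemma 6 to the matrix on $X_j$ given by (6).

To compute $T(U_j)$, choose a *base* $i<j$ and put
$$Q=T(U_i)+\sum_{i<l\le j}T(D_l),\qquad Y=\bigcup_{i<l\le j}X_l.$$
Then $T(U_j)=Q/Y$. Eliminate $X_{i+1},\dots,X_j$ in this order. When $X_l$ is reached, its rows and columns are those of $T(U_{l-1})+T(D_l)$, which is already tabulated. Hence (2), with vectors updated in place, gives an operator for $Q[Y,Y]^*$ with cost $\tilde O(\sum_{i<l\le j}k_l)$.

Refine this operator by Lemma 2, computing the residuals with $Q$. Then tabulate $Q/Y$ by (1). The cost is
$$\tilde O\Big(k_j\sum_{i<l\le j}k_l\Big).\tag{7}$$
The error is $\Lambda^{O(1)}$ times the larger of $\delta$ and the error of $T(U_i)$. The tables strictly between $i$ and $j$ do not enter this bound.

It remains to choose the bases. Give $j$ the class $\lfloor\log_2k_j\rfloor$, and give $0$ the class $-\infty$. Let $j_0$ be the last index before $j$ with a smaller class. List the indices in $(j_0,j]$ of the same class as $j$ as $j_1<\dots<j_a=j$. As in a Fenwick tree [21], take as base $j_{a'}$, where $a'$ is $a$ with its lowest nonzero bit cleared.

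Following bases reaches a smaller class in $O(\log N)$ steps, and so reaches $0$ in $O(\log^2N)$ steps. This gives the error bound.

Every $l$ in (7) has $k_l\ge k_j/2$. Moreover, for each class, a given $l$ lies in $O(\log N)$ of the intervals $(i,j]$. The costs (7) therefore sum to $\tilde O(\sum_lk_l^2)$. □

## 7. Computational Complexity

### 7.1. Proof of Theorem 1

**Proof:** *Preparing the graph.* Make the graph connected by inserting bridges of weight zero. Give each edge that lacks one a reverse edge of weight zero. Add a vertex $o$ in the marked face, marking an arbitrary vertex for parts (a)–(c). Join each marked vertex to $o$ with weight $1$, and $o$ to it with weight $0$. These changes preserve the original walk sums and the determinant.

For (a) only, give the added reverses of the original edges a small weight $\zeta>0$. Choose $w_-\le1\le w_+$ bounding all positive weights. Positive entries of $Z$ are at least $w_-^N$. By loop erasure, all entries are at most $\Theta=(N\kappa w_+)^N$. Take
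$$\zeta=\frac{\varepsilon w_-^N}{100N^2\Theta^2}.$$
Expanding in the number of added edges shows that each entry increases by at most $2N^2\zeta\Theta^2=\varepsilon w_-^N/50$. We may thus work with the new weights, double $\kappa$, and replace outputs below $w_-^N/2$ by zero.

*Reducing degrees.* Put $\beta=\varepsilon/(100N\kappa)$. Replace each vertex by a directed cycle with one vertex for each incident edge end. One edge of the cycle has weight $1-\beta$ and the others have weight $1$. Multiply the weights of all other edges by $\beta$. The resulting graph $H$ is plane, cubic and bridgeless, and hence 2-connected.

The walks within one cycle between two given vertices weigh $1/\beta$ or $(1-\beta)/\beta$. Let $Z_H$ be the vertex walk matrix of $H$, and let $u',v'$ lie on the cycles of $u,v$. In $\beta Z_H(u',v')$, each original walk with $t$ edges is counted with a factor between $1-(t+1)\beta$ and $1$. Since $\sum_t(t+1)W^t=Z^2$, Lemma 1 gives
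$$(1-\beta\operatorname{tr}Z)\,Z(u,v)\le\beta Z_H(u',v')\le Z(u,v).\tag{8}$$
In particular, we may take $K=O(N\kappa/\beta)$.

Eliminating the cycle edges from $A$ contributes a factor $\beta$ per cycle to $\det(I-A)$. It leaves the edge transition matrix of the model, with some entries multiplied by $1-\beta$. Without these factors the remaining determinant would be $\det(I-W)$. By the expansion $-\ln\det(I-P)=\sum_{t\ge1}\operatorname{tr}P^t/t$, they change its logarithm by at most $\beta\operatorname{tr}Z$.

*The upward pass.* Let $O$ be the cycle of $o$. Apply Lemma 7 to assemble both $V\setminus O$ and $O$. This gives two binary trees, whose roots are joined by a last merge. The matrices $T(\{v\})$ are known exactly, and their sum is $A$.

Decompose the trees into heavy paths [22], and apply Lemma 8 to these paths from the leaves up. A path from a leaf to a root meets $O(\log N)$ heavy paths. Thus all $T(U)$ are obtained with error $\Lambda^{O(\log^3N)}\delta_0$, in $\tilde O(N+k^2)$ operations.

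By (8), the table of $T(V\setminus O)$ gives (d), since the weight of the first edge is not counted in a transfer matrix.

Apply Lemma 6 to the seam of every merge. These seams partition the edges of $H$. Eliminating them from the leaves up, (3) gives $\det(I-A)$, and hence (b). Likewise, (2) gives an operator for $A^*$ with cost $\tilde O(N)$. For a vector $y'$ on $V$,
$$(Z_Hy')(u')=y'(u')+\sum_{e\text{ leaving }u'}w(e)\,\big(A^*(y'\circ\operatorname{head})\big)(e).$$
Place each $y(v)$ on one vertex of the cycle of $v$. Then (8) gives (c).

*The downward pass.* We now compute $T(V\setminus U)$ for every node $U$. For each root, this is the table of the other root. Going down a heavy path, the complements form a chain to which Lemma 8 applies, with the same discs $D_j$. For a light child $D_j$, the identity $V\setminus D_j=(V\setminus U_j)\cup U_{j-1}$ is one further merge. Each new merge has at most twice the size of the corresponding old one. The bounds on cost and error are therefore unchanged.

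For a vertex $v$ of $H$, let $P=T(\{v\})+T(V\setminus\{v\})$, a matrix on the three edges of $\partial\{v\}$. The closed walks beginning with $e\in\partial\{v\}$ weigh $(PP^*)(e,e)$, which Lemma 6 lets us evaluate. If $e$ comes from an edge $(u,u_1)$ of the model, this approximates $W(u,u_1)Z(u_1,u)$ by (8). Dividing by the weight gives the adjacent entries in (a). The diagonal follows from $Z(u,u)=1+\sum_{u_1}W(u,u_1)Z(u_1,u)$.

*Precision.* Take $L=C'\log^3N\,\log(NK/\varepsilon)$ for a large constant $C'$. Every error bound above, including those of the unrefined operators, is then at most
$$\Lambda^{O(\log^3N)}\delta_0\le\sqrt{\delta_0}.$$
This is below $\varepsilon/10$ and below the thresholds of Lemmas 2 and 4. The factors hidden by $\tilde O$ have the form claimed for $\Gamma$. □

### 7.2. Applications

**Corollary 1.** *For a discrete linear HMM with $n$ states and a cyclic string of length $m\ge n$, the probabilities of all rotations can be computed with error $\varepsilon$ in $(mn)^{1+o(1)}\log^{O(1)}(1/\varepsilon)$ operations. If their sum is positive, so can all the expected counts of the cyclic Baum–Welch iteration of [1].*

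**Proof:** Use the extended graph of [1]. Its vertices are $(t,i)$, for $1\le t<2m$ and $1\le i\le n$. For $j\in\{i,i+1\}$, the edge from $(t,i)$ to $(t+1,j)$ has weight $a_{ij}b_j(x_{t+1})$, with string indices taken modulo $m$. Every path sum is at most $1$.

For $0\le s<m$, add a return edge from $(s+m,n)$ to $(s+1,1)$ with weight $\zeta a_{n,n+1}b_1(x_{s+1})$. These edges can be nested around one side of the graph, so it remains planar. Take $\zeta=\varepsilon p^{2m}/(100m^2)$, where $p$ is the smallest positive parameter.

Consider the closed walks beginning with an edge $e$. Those with one return edge weigh $\zeta$ times the total probability, over all rotations, of the alignments using $e$. This contribution is zero or at least $\zeta p^{2m}$. The others weigh at most $\sum_{j\ge2}(m\zeta)^j\le\zeta\varepsilon p^{2m}/50$. Also, $\kappa=2$ is a valid bound.

Theorem 1(a) thus gives all these probabilities, with zeros recognized by a threshold. The return edges give the probabilities of the rotations. The expected counts are quotients of sums of the computed quantities. □

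**Corollary 2.** *Let a simple connected planar graph have $N$ vertices and conductances in $[1,U]$. Its weighted number of spanning trees and the effective resistances of all its edges can be computed deterministically with error $\varepsilon$ in $N^{1+o(1)}\log^{O(1)}(U/\varepsilon)$ operations.*

**Proof:** Delete the row and column of one vertex from the Laplacian. Write the result as $D(I-W)$, where $D$ holds the weighted degrees. The entries of its inverse $G=ZD^{-1}$ are at most $N$, so we may take $\kappa=N^2U$.

By the matrix-tree theorem, the number of trees is $\det D\,\det(I-W)$. The resistance of an edge $uv$ is $G(u,u)+G(v,v)-2G(u,v)$, with $G$ extended by zeros, and it is at least $1/(NU)$. Apply Theorem 1 with error $\varepsilon/(20N^2U)$. □

Table 1 summarizes the costs.

**Table 1:** Arithmetic operations when $\log(\kappa/\varepsilon)$ is subpolynomial in the size of the graph.

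| Problem | Exact method | With error $\varepsilon$ |
|---|---|---|
| Closed walks through all edges | $N^{\omega/2+o(1)}$ | $N^{1+o(1)}$ |
| Determinant; $Zy$ for $y\ge0$ | $N^{\omega/2+o(1)}$ | $N^{1+o(1)}$ |
| Walks among $\sqrt N$ vertices of a face | $N^{\omega/2+o(1)}$ | $N^{1+o(1)}$ |
| Cyclic Baum–Welch counts, one string | $O(m^2n)$ in [1] | $(mn)^{1+o(1)}$ |

## 8. Discussion

The saving that planarity gives to Viterbi computations extends to approximate forward–backward sums, even when the graph has cycles. One almost linear computation gives the weight of the closed walks from every starting point, however small these weights are.

The result has three limitations. First, the cost depends on $\log\kappa$. This is harmless for trellises and for chains with polynomial absorption time, but not for chains with exponentially deep traps. Second, we count arithmetic operations and have not analysed rounding. Third, the subpolynomial factors are large. We report no experiments and do not expect the method as described to help on contours of the sizes used in [1].

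We leave open whether the dependence on $\kappa$ can be removed, and whether the factor $2^{O(\sqrt{\log N})}$, which comes only from Lemma 6, can be made polylogarithmic.
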